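# On the winding of SUCPA orbits around the line of fixed points, with applications to matrix scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed points of the SUCPA calibration algorithm form a straight line. For two classes, Hansen, Vera, Estienne, Ferrer and Piantanida proved that every orbit approaches this line monotonically and from one side. We determine how much of this geometry survives with more classes. Convergence survives, because the algorithm is Sinkhorn's iteration, but the orbits can spiral. For three classes of sizes $N_1,N_2,N_3$ and total size $N$, the largest number of turns around the line, over all score matrices and initial conditions, is
$$\frac{\log N}{2\log\dfrac{(N_1+N_2)(N_2+N_3)(N_3+N_1)}{N_1N_2N_3}}+O(1),$$
with an absolute error term. For equal priors this is $\log_{64}N+O(1)$. With four classes, three coordinates of an orbit can make linearly many turns around their limit. In the doubly stochastic scaling of an $N\times N$ matrix they can make exponentially many, even if the matrix is arbitrarily close to the uniform one.

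## 1. Introduction

A convergence theorem for an iterative algorithm says where the orbits end, but little about how they get there. In one dimension the two questions often go together, since convergence is proved by showing that the orbits are monotone. In higher dimensions an orbit may circle its limit many times while approaching it. For a calibration algorithm, this means that the label given to an input can cycle repeatedly through the classes.

### 1.1. Rotation around a line of fixed points

The SUCPA algorithm [7] adapts the scores of a classifier on $N$ unlabeled samples to known proportions of $K$ classes. Hansen et al. [9] studied it as a non-hyperbolic map with a line of fixed points. For $K=2$ they proved global convergence by showing that each side of the line is invariant and that the distance to the line decreases. They reported similar numerical behavior for $K=3$.

We measure the failure of this one-sided approach by the number of turns that an orbit makes around the line. SUCPA decreases a convex analytic function, but general theory does not determine that number. Gradient orbits of smooth convex functions in the plane can spiral forever [6]. For analytic functions their secants have a limit [11], but this says nothing about the transient. In our problem the score matrices also range over a non-compact set, on which the convergence time is unbounded.

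Nevertheless, for $K=3$ the number of turns is bounded independently of the scores, and we find its maximum for every prior up to an absolute constant. With equal priors, each doubling of the sample size allows one more sixth of a turn. We also show that logarithmic bounds fail from $K=4$ on.

### 1.2. SUCPA as a matrix scaling algorithm

A SUCPA step normalizes the rows of a positive matrix and then its columns. It is therefore Sinkhorn's iteration [13], and the two conjectures of [9], on convergence and on uniqueness of the line, follow from classical results. We recall this in Section 2 and claim no novelty for it.

Most work on this iteration concerns the size of the error. It includes contraction in Hilbert's metric [8], potential-function estimates [2] and global spectral bounds [10]. Two results on the shape of the orbits are closer to ours. Cohen and Nathanson [5] proved that an iteration which terminates does so within two scalings. Wang [15] showed that, as the scores become extreme, the rescaled orbits converge to polygonal curves. We know of no earlier upper or lower bound on the number of turns.

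Several tools are borrowed. The averaging identity in Lemma 3.1 is the Markov structure described in [1, Section 2.2], and the descent inequality there is standard [2]. Lemma 3.3 is an elementary transversal case of the limit studied in [15]. Patching a Lyapunov function along an extremal spiral is familiar from planar switched systems [3, 12]. So is the use of composition to create exponentially many oscillations, for example in neural networks [14].

Section 2 defines the map and the number of turns, and Section 3 gives properties valid for every $K$. Section 4 solves the three-class problem. Section 5 contains the examples with more classes, and Section 6 concludes.

## 2. The SUCPA-map and its turns

**Definition 2.1.** Let $N_1,\dots,N_K$ be positive integers with sum $N$. Let $P$ be a positive $N\times K$ matrix whose rows sum to one. The *SUCPA-map* is
$$f_k(\beta)=-\log\Big(\frac1{N_k}\sum_{i=1}^N\frac{P_{ik}}{Z_i(\beta)}\Big),\qquad Z_i(\beta)=\sum_{j=1}^K P_{ij}e^{\beta_j}.\tag{1}$$
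Its orbits are given by $\beta^{[t+1]}=f(\beta^{[t]})$.

The calibrated scores, the *residual* and the *relative residual* are
$$q_{ik}=\frac{P_{ik}e^{\beta_k}}{Z_i},\qquad g_k=\sum_iq_{ik}-N_k,\qquad u_k=\frac{g_k}{N_k}.$$
The increment $\Delta=f(\beta)-\beta$ is
$$\Delta_k=-\log(1+u_k).\tag{2}$$
Thus a step rescales the columns of $q$ to have sums $N_k$, and then rescales its rows to have sum one.

**Theorem 2.2** ([13, 8]). *A positive matrix can be scaled, by positive diagonal matrices on both sides, to any positive row and column sums with the same total. The two factors are unique up to a scalar. Under alternate normalization, the row and column sums converge geometrically to their targets.*

Hence the fixed points of $f$ form a single line $\beta^*+\mathbb R\mathbf 1$. By (2) the increments are summable, so every orbit converges to a point of this line.

Replacing $P$ by $q(\beta^*)$ and $\beta$ by $x=\beta-\beta^*$ only translates the dynamics. After this change the column sums of $P$ are $N_k$ and the fixed line is $\mathbb R\mathbf 1$. We then call $P$ *normalized*.

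**Definition 2.3.** Let $K\ge3$, $\omega=e^{2\pi\mathrm i/3}$ and
$$z(x)=\omega x_1+\omega^2x_2+x_3 .$$
Join consecutive points $z(\beta^{[t]}-\beta^*)$ by segments. On a finite time interval where this polygon avoids $0$, the *number of turns* is the absolute value of the change of its argument, divided by $2\pi$. We write $W(N_1,\dots,N_K)$ for the supremum of this number over all $P$, all initial conditions and all such intervals.

For $K=3$, $z$ is the projection along the fixed line. An input with scores proportional to $e^{-\beta_k^*}$ receives the label $\arg\max_k x_k^{[t]}$, which is determined by the argument of $z$. An orbit with more than one turn crosses every plane containing the fixed line.

## 3. General properties of the SUCPA-map

### 3.1. The residual

The residual is the gradient of
$$F(\beta)=\sum_i\log Z_i(\beta)-\sum_kN_k\beta_k .$$
The Hessian of $F$ is the graph Laplacian with weights $w_{kj}=\sum_iq_{ik}q_{ij}>0$. So $F$ is invariant along $\mathbf 1$ and strictly convex modulo $\mathbf 1$. Put $R(x)=\max_kx_k-\min_kx_k$.

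**Lemma 3.1.** *At every point $\beta$:*

1. *$u(f(\beta))=Au(\beta)$, where $A_{kj}=c_{kj}/N_k$ and $(c_{kj})$ is symmetric and positive semidefinite, with positive entries and row sums $N_k$. It is positive definite if $P$ has rank $K$. In particular, $\|g\|_1$ does not increase along orbits.*
2. *$F(\beta)-F(f(\beta))\ge\|g(\beta)\|_1^2/(2N)$.*
3. *If $P$ is normalized, then $\min x\le f_k(x)\le\max x$. In particular, $R$ does not increase along orbits.*

*Proof.* Put $r_k=1+u_k$ and $T_i=\sum_jq_{ij}/r_j$, so that $q_{ik}(f(\beta))=q_{ik}/(r_kT_i)$. Define
$$c_{kj}=\sum_i\frac{q_{ik}q_{ij}}{r_kr_jT_i}.$$
This is the Gram matrix of a diagonal scaling of $P$. It satisfies $\sum_jc_{kj}=N_k$ and $\sum_jc_{kj}r_j=\sum_iq_{ik}(f(\beta))$, which proves item 1.

Next,
$$F(f(\beta))-F(\beta)=\sum_i\log T_i+\sum_kN_k\log r_k .$$
The first sum is nonpositive because $\sum_iT_i=N$. The second is at most $-\|g\|_1^2/(2N)$, by Pinsker's inequality $\mathrm{KL}(a\|b)\ge\frac12\|a-b\|_1^2$ [4] with $a_k=N_k/N$ and $b_k=a_kr_k$.

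Item 3 follows from (1) and $e^{\min x}\le Z_i\le e^{\max x}$. ∎

### 3.2. Polygonal orbits

Two of our examples are designed with hard decisions and then smoothed.

**Definition 3.2.** A *hard data set* consists of $N$ samples of two kinds. A *fixed* sample always belongs to one class. A *movable* sample has two classes $j,k$ and a threshold $\theta$. At $x\in\mathbb R^K$ it belongs to $j$ if $x_j-x_k>\theta$ and to $k$ if $x_j-x_k<\theta$. The hyperplane $x_j-x_k=\theta$ is its *wall*, and several samples may share a wall. Away from the walls, $N_k+\hat g_k(x)$ denotes the number of samples in class $k$.

A *polygonal orbit* is a polygonal path $\Gamma:[0,T]\to\mathbb R^K$ with the following properties.

- It meets walls at finitely many times, all interior, and only one hyperplane at each time.
- At all other times, $N_k+\hat g_k\ge1$ and $\dot\Gamma_k=-\log(1+\hat g_k/N_k)$ for every $k$.
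- At a wall $x_j-x_k=\theta$, the quantity $\dot\Gamma_j-\dot\Gamma_k$ has the same nonzero sign before and after.

Give a fixed sample the score $s_{ik}=0$ on its class, and a movable sample the scores $s_{ij}=-\theta$, $s_{ik}=0$. Set all other scores to $-\Lambda$. Choose $\Lambda$ so large that these other classes never maximize $s_{ik}+x_k$ on a closed ball containing $\Gamma$ and $0$ in its interior. Let $P^L$ have rows proportional to $(e^{Ls_{ik}})_k$.

**Lemma 3.3.** *As $L\to\infty$, the orbit of $L\Gamma(0)$ for $P^L$ satisfies*
$$\max_{t\le LT}\|\beta^{[t]}/L-\Gamma(t/L)\|\to0 .$$
*Away from the crossing times, $g(\beta^{[t]})=\hat g(\Gamma(t/L))+o(1)$. Near a crossing time, $g(\beta^{[t]})$ is within $o(1)$ of the segment joining the two adjacent values of $\hat g$.*

*Proof.* We have $g(Lx)\to\hat g(x)$ uniformly on compact subsets of the ball that avoid the walls. On such sets the rescaled orbit moves with the polygonal velocity, up to $o(1)$.

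In a small neighborhood of a crossing point, $g(Lx)$ is within $o(1)$ of the stated segment. On that segment $\Delta$ is bounded. The affine function $u_j-u_k$ has the same nonzero sign at both ends, so $\Delta_j-\Delta_k$ has constant sign and is bounded away from zero.

The rescaled orbit therefore crosses a slab of width $\eta$ around the wall in rescaled time $O(\eta)$, with displacement $O(\eta)$. By induction over the finitely many crossings, the upper limit of the error is $O(\eta)$ for every small $\eta$. The assertions on $g$ follow. ∎

## 4. The case of three classes

In this section $K=3$, and class indices are read modulo $3$. Put
$$p_k=\frac{N_k}N,\qquad p=\min_kp_k,\qquad \rho=\frac{N_1N_2N_3}{(N_1+N_2)(N_2+N_3)(N_3+N_1)} .$$
The inequality of arithmetic and geometric means gives $\rho\le1/8$. The denominator of $\rho$ is at least $NN_jN_k$ for $j\ne k$, so also $\rho\le p$.

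### 4.1. Main results

#### 4.1.1. About the number of turns

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all positive integers $N_1,N_2,N_3$,*
$$\Big|\,W(N_1,N_2,N_3)-\frac{\log N}{2\log(1/\rho)}\Big|\le C .$$

Counts that are as equal as possible give $\rho=1/8-O(1/N)$, which yields the following.

**Corollary 4.2.** *The largest number of turns with three classes and $N$ samples is $\log_{64}N+O(1)$.*

#### 4.1.2. About the residual

The constant $\rho$ is the contraction forced by half a turn.

**Theorem 4.3.** *If an orbit makes more than $h/2$ turns between times $s<t$, where $h\ge2$ is an integer, then*
$$\|g(\beta^{[t]})\|_1\le\rho^{\,h-2}\,\|g(\beta^{[s]})\|_1 .$$

This alone does not bound $W$, because the residual tends to zero. The main further step is to show that only boundedly many turns remain once the residual is a small fraction of one sample. This holds however far the orbit still is from the line.

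#### 4.1.3. Auxiliary functions and their properties

For the upper bounds we assume that $P$ is normalized and has rank three. The rank assumption loses no generality. A zero-one matrix $P^0$ with the same row and column sums has rank three, hence so does $(1-\eta)P+\eta P^0$ for small $\eta>0$. Finite pieces of orbits, and their numbers of turns, are continuous in $\eta$.

We write $X=O_p(Y)$ if $|X|\le p^{-C}Y$ for an absolute constant $C$. Since $p\le1/3$, this notation absorbs absolute constants.

Identify $\mathbb R^3/\mathbb R\mathbf 1$ with the plane $H=\{x:\sum p_kx_k=0\}$, which contains $u$. Let $\langle\cdot,\cdot\rangle$ be covariance under $(p_k)$, and let $|\cdot|$ be its norm. Each of $|x|$ and $R(x)$ is $O_p$ of the other. Angles refer to this inner product. A linear isomorphism preserves opposite directions, so "more than $h$ half-turns" means the same in $H$ as in Definition 2.3.

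For $n\in\mathbb Z$, let $v_n\in H$ have entry $(-1)^n/N_n$ at class $n$ and $-(-1)^n/(N-N_n)$ at the other two classes. Then $z(v_n)$ is a positive multiple of $(-\omega)^n$. The cones $\mathcal C_n$ spanned by $v_n,v_{n+1}$ thus follow one another around the origin, three to each half-turn. Define
$$\ell_n(u)=(-1)^nN_nu_n,\qquad \xi_n(x)=(-1)^n(x_{n+2}-x_{n+1}),\qquad \rho_n=\frac{N_{n+1}}{N-N_n}.$$
We have $\rho_n\rho_{n+1}\rho_{n+2}=\rho$. On $H$,
$$\begin{gathered}\ell_{n+3}=-\ell_n,\qquad \xi_{n+3}=-\xi_n,\qquad \ell_{n+2}=\ell_{n+1}-\ell_n,\\ \ell_n(v_n)=1,\qquad \ell_{n+1}(v_n)=\rho_n .\end{gathered}\tag{3}$$
Direct substitution also gives, with $\propto$ denoting equality up to a positive factor,
$$\langle v_n,\cdot\rangle\propto\ell_n,\qquad \xi_n\propto\ell_{n+1}-\rho_n\ell_n .\tag{4}$$

The next lemma lets us count turns on the residual, without locating the fixed line.

**Lemma 4.4.** *For nonconstant $x$,*
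$$\langle e^x,-e^{-f(x)}\rangle>0,\tag{5}$$
*with exponentials taken coordinatewise. For an orbit starting off the line, the signed angles swept by the polygons $(x^{[t]})$ and $(u(x^{[t]}))$ between any two times differ by less than $\pi$.*

*Proof.* Add a constant to $x$ so that $\sum p_ke^{x_k}=1$. Then $\sum_iZ_i=N$, and by (1) the covariance in (5) equals $N^{-1}\sum_iZ_i^{-1}-1$. The $Z_i$ are not all equal, because $P$ has rank three. Jensen's inequality gives (5). In particular, $x'=f(x)$ is never a nonpositive multiple of $x$ in $H$.

Write $u=u(x)$ and $u'=u(x')$. Strict convexity gives $\langle x,u\rangle>0$ and $\langle x',u'\rangle>0$. Lemma 3.1 gives $\langle u,u'\rangle>0$. Hence, with signed angles in $(-\pi,\pi)$,
$$\angle(x,x')+\angle(x',u')-\angle(x,u)-\angle(u,u')$$
is a continuous function from $H\setminus\{0\}$ to $2\pi\mathbb Z$.

The Jacobian of $f$ at $0$ is $S=\operatorname{diag}(N_k)^{-1}P^\top P$. It is self-adjoint on $H$, with eigenvalues in $(0,1)$. All four angles tend to zero as $x\to0$ along an eigenvector, so the function vanishes identically. Summing along the orbit and using $|\angle(x,u)|<\pi/2$ at both ends proves the claim. ∎

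### 4.2. Proofs of the main results

*Proof of Theorem 4.3.* Exchanging two classes if necessary, assume that the rotation is towards increasing $n$. Lift the polygon of relative residuals to the universal cover of $H\setminus\{0\}$, where the cones $\mathcal C_n$, $n\in\mathbb Z$, are distinct. Put $\lambda_0=1$ and $\lambda_n=\lambda_{n-1}/\rho_n$ for $n\in\mathbb Z$. On $\mathcal C_n$ define $V=\lambda_n\ell_{n+1}$. By (3),
$$V(av_n+bv_{n+1})=a\lambda_{n-1}+b\lambda_n\qquad(a,b\ge0),$$
so the definitions agree on common boundaries.

Let $\|u\|_*=\sum N_k|u_k|=\|g\|_1$. We have $\|v_n\|_*=2$, and $|\ell_m|\le\frac12\|\cdot\|_*$ on $H$. Since $\lambda_n$ increases,
$$\tfrac12\lambda_{n-1}\|u\|_*\le V(u)\le\tfrac12\lambda_n\|u\|_*\qquad\text{on }\mathcal C_n.\tag{6}$$

We claim that $V$ does not increase. A step $u\mapsto Au$ turns through an acute angle, whereas the angle between $v_{n+1}$ and $v_{n+3}$ is obtuse by (3) and (4). A step from $\mathcal C_n$ therefore ends in some $\mathcal C_m$ with $m\le n+2$. By linearity, it suffices to prove for all $n$ that
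$$\lambda_m\ell_{m+1}(Av_n)\le\lambda_{n-1}\qquad(m\le n+2).\tag{7}$$

For $m\le n-1$, this follows from $\|Av_n\|_*\le2$. For $m=n+2$, the left side is a negative multiple of $\langle v_n,Av_n\rangle\ge0$.

For the remaining two cases, let $j$ be a class other than $n$. Positive semidefiniteness gives
$$c_{jn}^2\le c_{jj}c_{nn}\le(N_j-c_{jn})(N_n-c_{jn}),$$
so $0\le c_{jn}\le N_jN_n/(N_j+N_n)$. Also,
$$(-1)^nN_j(Av_n)_j=\frac{Nc_{jn}-N_jN_n}{N_n(N-N_n)} .$$
The lower bound on $c_{jn}$, with $j=n+1$, gives $\ell_{n+1}(Av_n)\le\rho_n$. The upper bound, with $j=n+2$, gives $\ell_{n+2}(Av_n)\le\rho_n\rho_{n+1}$. These are (7) for $m=n$ and $m=n+1$.

By Lemma 4.4, the relative residual sweeps more than $(h-1)\pi$. It thus passes from some $\mathcal C_n$ to some $\mathcal C_m$ with $m\ge n+3(h-1)$. By (6), its norm is multiplied by at most $\lambda_n/\lambda_{m-1}\le\rho^{h-2}$. ∎

#### 4.2.1. About the orbits near the line

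The neighborhood in the next lemma does not depend on $P$, although the eigenvalues of $S$ may approach $0$, $1$ or each other.

**Lemma 4.5.** *There is an absolute constant $C_1>0$ such that, with $\delta=p^{C_1}$, an orbit starting in $\{R\le\delta\}$ makes at most two turns on any interval.*

*Proof.* Let $\mu_1\ge\mu_2$ be the eigenvalues of $S$ on $H$, and put $\kappa=\min(\mu_1,1-\mu_2)$. We first show that
$$|f(x)-Sx|\le B\kappa R(x)|x|\qquad\text{if }R(x)\le1,\tag{8}$$
where $1\le B=O_p(1)$.

Choose the representative of $x$ for which $y=e^x-\mathbf 1$ lies in $H$. Then $\|x\|_\infty\le R(x)$ and
$$e^{-f_k(x)}=1-(Sy)_k+\frac1{N_k}\sum_i\frac{P_{ik}(Py)_i^2}{Z_i}.$$
Here $Z_i$ and $e^{-f_k(x)}$ lie in $[1/e,e]$, and $N^{-1}\sum_i(Py)_i^2=\langle y,Sy\rangle\le\mu_1|y|^2$. Taking logarithms gives $f(x)=Sy+O_p(\mu_1|x|^2)$. Since $|S(y-x)|\le\mu_1|y-x|=O_p(\mu_1|x|^2)$, we obtain (8) with $\mu_1$ in place of $\kappa$.

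On the segment from $0$ to $x$, the Hessian weights are $w_{kj}(0)(1+O(R))$. Moreover,
$$\sum_k\sum_{j\ne k}\frac{w_{kj}(0)}{N_k}=\operatorname{tr}(I-S)\le2(1-\mu_2).$$
Integration gives $u=(I-S)x+O((1-\mu_2)R^2)$ and $u=O((1-\mu_2)R)$. Now (2) gives (8) with $1-\mu_2$ in place of $\kappa$. This proves (8).

Take $\delta\le1/(88B)$. Since $R$ does not increase, the orbit has at most two phases.

*First phase: $\mu_1-\mu_2<10B\kappa R$.* Here $\mu_1-\mu_2\le\kappa/2$, so $\kappa\le2(1-\mu_1)$. Together with $\kappa\le\mu_1$, this gives $\kappa\le4\mu_1(1-\mu_1)$. For $x'=f(x)$ we obtain
$$|x'-\mu_1x|\le44B\mu_1(1-\mu_1)R\,|x|\le\tfrac12\mu_1(1-\mu_1)|x| .$$
Hence $|x|-|x'|\ge\frac12(1-\mu_1)|x|$, and
$$|\angle(x,x')|=O_p\big((1-\mu_1)|x|\big)=O_p(|x|-|x'|).$$
The angles in this phase sum to $O_p(\delta)$, which is at most $1$ for large $C_1$.

*Second phase: $\mu_1-\mu_2\ge10B\kappa R$.* The error in (8) is now at most $(\mu_1-\mu_2)|x|/10$. Write $x=(a,b)$ in an orthonormal eigenbasis. If $2a\ge|b|$, then $|x|\le\sqrt5\,a$ and
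$$2a'-|b'|\ge2(\mu_1-\mu_2)a-\tfrac12(\mu_1-\mu_2)a\ge0 .$$
So this cone is invariant, and likewise its opposite.

The rest of the plane consists of the cones $b>2|a|$ and $-b>2|a|$. A step from one to the other would have $\cos\angle(x,x')<-3/5$. But for representatives in $H$, we have $e^x=x+O_p(|x|^2)$ and $-e^{-x'}=x'+O_p(|x'|^2)$ modulo $\mathbf 1$. So (5) gives $\cos\angle(x,x')\ge-O_p(\delta)$, which excludes such a step for large $C_1$.

The orbit therefore changes cone at most once in this phase, and sweeps at most $3\pi$. The total over both phases is less than $4\pi$. ∎

#### 4.2.2. About the orbits far from the line

**Lemma 4.6.** *There is an absolute constant $C_2>0$ such that, with $\varepsilon=p^{C_2}$, an orbit makes at most five turns on any interval throughout which $\|g\|_1\le\varepsilon$ and $R\ge\delta$.*

*Proof.* Put $\varepsilon_t=\|g(x^{[t]})\|_1$, a nonincreasing sequence. The implied constants below may depend on $C_1$ but not on $C_2$. Hence we may assume that each quantity $O_p(\varepsilon)$ is as small as required.

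By (2), $\Delta(t)=O_p(\varepsilon_t/N)$. The Hessian entries are bounded by $N$. Every point $x$ of the segment $E_t=[x^{[t]},x^{[t+1]}]$ therefore satisfies
$$\|g(x)\|_1=O_p(\varepsilon_t),\qquad R(x)\ge\delta/2 .\tag{9}$$

Suppose there are more than five turns. Exchanging two classes if necessary, assume that $\arg z$ increases overall. Each step makes less than half a turn. We can thus split the interval into consecutive parts $I_1,I_2,I_3$, each with more than one turn in this direction. In each part, each of the six rays $\mathbb R_+v_n$ is met by a segment along which $\arg z$ increases. We use the parts in reverse order.

*Step 1: the turn in $I_3$ forces nearly deterministic scores.* On the ray where $x_k$ exceeds the other two coordinates by $R$,
$$g_k(x)=\sum_i\frac{P_{ik}(1-P_{ik})(e^R-1)}{1+P_{ik}(e^R-1)}\ge(1-e^{-R})\sum_iP_{ik}(1-P_{ik}).$$
Let $k(i)$ be a class with the largest score in row $i$. Applying (9) at three crossings in $I_3$ gives, for all $t\in I_1\cup I_2$,
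$$\sigma:=\sum_i(1-P_{i,k(i)})\le\sum_{i,k}P_{ik}(1-P_{ik})=O_p(\varepsilon_t).\tag{10}$$
The integer $\#\{i:k(i)=k\}$ differs from the integer $N_k=\sum_iP_{ik}$ by at most $\sigma<1$, so the two are equal. Consequently,
$$F(x)=\sum_i\log\big(1-G_i(0)+G_i(x)\big),\qquad G_i(x)=\sum_{k\ne k(i)}P_{ik}e^{x_k-x_{k(i)}} .\tag{11}$$
Write
$$G=\sum_iG_i=\sum_{j\ne k}a_{jk}e^{x_k-x_j}.$$
Then $G(0)=\sigma$, $\nabla G(0)=\nabla F(0)=0$ and $0\le F\le G$.

If $x_k$ is the largest coordinate, then $q_{ik}(x)\ge P_{ik}$ for every $i$. If it is the smallest, all these inequalities are reversed. The third column is determined by the other two, so
$$\sum_{i,k}|q_{ik}(x)-P_{ik}|\le2\|g(x)\|_1 .$$
Also $G_i(x)=P_{i,k(i)}\big(1/q_{i,k(i)}(x)-1\big)$. With (9) and (10), this gives $G=O_p(\varepsilon_t)$ on each segment $E_t$ of $I_1\cup I_2$.

Differentiating (11) now gives $g=\nabla G+O_p(\varepsilon_tG)$ there. The first and second partial derivatives of $G$ are bounded in absolute value by $G$. Using (2), we conclude that
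$$N_k\Delta_k(t)=-\partial_kG(x)+O_p(\varepsilon_tG(x))\qquad\text{for every }x\in E_t .\tag{12}$$

*Step 2: the turn in $I_2$ determines the coefficients.* Since $\nabla G(0)=0$, there are a number $\alpha$ and symmetric coefficients $b_{jk}$ such that, for every $k$,
$$a_{k,k+1}=p_kp_{k+1}b_{k,k+1}+\alpha,\qquad a_{k+1,k}=p_kp_{k+1}b_{k,k+1}-\alpha .$$
At a crossing point $x=(0,0,\tau)$ modulo $\mathbf 1$, equation (12) gives
$$N(\Delta_1-\Delta_2)=2p_3\sinh\tau\,\Big[b_{13}-b_{23}-\alpha\frac{p_1+p_2}{p_1p_2p_3}\tanh\frac\tau2\Big]+O_p(\varepsilon_tG(x)).$$
Here $|\tau|\ge\delta/2$, so $G(x)\le\sigma e^{|\tau|}=O_p(\sigma|\sinh\tau|)$. An increasing argument means that $\tau(\Delta_1-\Delta_2)>0$.

Let $\varepsilon'$ be the value of $\varepsilon_t$ at the start of $I_2$. Both signs of $\tau$ occur in $I_2$. Choosing one with $\alpha\tau\ge0$, we obtain
$$b_{13}-b_{23}\ge|\alpha|\tanh(\delta/4)-O_p(\varepsilon'\sigma).$$
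By cyclic permutation, the same holds for $b_{21}-b_{31}$ and $b_{32}-b_{12}$. The three differences sum to zero. Hence they, and $\alpha$, are all $O_p(\varepsilon'\sigma)$.

With $b=b_{12}$, it follows that $a_{jk}=bp_jp_k+O_p(\varepsilon'\sigma)$. Summing gives $\sigma\le2b$, and therefore
$$a_{jk}=bp_jp_k\big(1+O_p(\varepsilon')\big).\tag{13}$$

*Step 3: these coefficients exclude the turn in $I_1$.* On $I_1$ we have $\varepsilon'\le\varepsilon_t$. By (12) and (13), all three coordinates nearly follow the same scalar map:
$$x_k^{[t+1]}=\psi_t(x_k^{[t]})+O_p(\varepsilon_t^2/N),\qquad \psi_t(y)=y-\frac{2b}N\sum_jp_j\sinh(y-x_j^{[t]}).$$
By (13), $be^{R}=O_p(G)=O_p(\varepsilon)$. Thus $0\le\psi_t'\le1$ between the smallest and the largest coordinate of $x^{[t]}$. Each difference $|x_j-x_k|$ therefore grows by at most $O_p(\varepsilon_t^2/N)$ per step. If $t_0$ is the start of $I_1$, Lemma 3.1 gives
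$$\sum_{t\ge t_0}\varepsilon_t^2/N\le2F(x^{[t_0]})\le2G(x^{[t_0]})=O_p(\varepsilon).$$
Each of the three differences vanishes on some segment of $I_1$, and so is $O_p(\varepsilon)$ from the end of that segment to the end of $I_1$. At the end of $I_1$ we thus have $R=O_p(\varepsilon)<\delta$, a contradiction. ∎

*Proof of the upper bound in Theorem 4.1.* We always have $\|g\|_1\le2N$. Let $h$ be the least integer with $2N\rho^{h-2}\le\varepsilon$. Since $\rho\le p$,
$$h\le\frac{\log N}{\log(1/\rho)}+C_2+4 .$$
While $\|g\|_1>\varepsilon$, the orbit makes at most $h/2$ turns by Theorem 4.3. After that it makes at most five turns while $R\ge\delta$, and at most two once $R<\delta$. The two steps joining these periods add at most one turn. Hence $W\le h/2+8$. ∎

#### 4.2.3. About the extremal spiral

*Proof of the lower bound in Theorem 4.1.* Let $j$ be the largest integer with $20\rho^{-j}<pN$. Since $\rho\le\min(p,1/8)$, we have $j\ge\log N/\log(1/\rho)-4$. We may assume $j\ge3$. Put $J=3j-1$.

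*Step 1: the residuals.* Define integers backwards by
$$h_{J+1}=1,\qquad h_n=\lfloor h_{n+1}/\rho_n\rfloor+1\quad(0\le n\le J).$$
They strictly decrease with $n$. Three steps give $h_n\le(h_{n+3}+3)/\rho$, so $h_n+4\le(h_{n+3}+4)/\rho$. Hence
$$h_0\le5\rho^{-j}<pN/4 .\tag{14}$$

For $0\le n\le J$, define $u^n\in H$ by $\ell_n(u^n)=h_n$ and $\ell_{n+1}(u^n)=h_{n+1}$. The corresponding residual has integer entries of size at most $h_0$. We have $h_{n+1}<\rho_nh_n$ and $\ell_{n+2}(u^n)=h_{n+1}-h_n$. By (3) and (4), the forms $\xi_n,\xi_{n+1},\xi_{n+2}$ are all negative at $u^n$. Equivalently, $u^n$ is interior to $\mathcal C_{n-1}$.

Put $d_n=h_{n-1}-h_n+h_{n+1}$ for $1\le n\le J$, and $d_n=0$ for $n>J$. For $1\le n\le J$ we have $h_{n+1}<d_n<h_{n-1}$, and hence $d_{n+3}<d_n$.

Consider a movable sample with wall $\xi_n=\text{const}$. Crossing this wall towards increasing $\xi_n$ leaves $\ell_n$ of the relative residual unchanged and raises $\ell_{n+1}$ by one. So $d_n$ such crossings change $u^{n-1}$ into $u^n$. We need two facts about the intermediate values.

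- **(A)** The forms $\xi_n$ and $\xi_{n+1}$ are negative on $[u^{n-1},u^n]$, since they are negative at both ends.
- **(B)** After undoing fewer than $d_n$ crossings from $u^n$, we still have $\xi_{n+2}\le0$. Indeed, at such a point $\ell_n=h_n$ and $\ell_{n-1}\le h_{n-1}-1\le h_n/\rho_{n-1}$. So $\xi_{n-1}\ge0$ by (4).

By (2), each $\xi_m$ has opposite signs on the relative residual and on the velocity.

*Step 2: the walls.* For $n=J,J-1,\dots,0$ we construct a path $\Gamma_n$ and a family of walls with two properties.

1. For each $m\in\{n+1,n+2,n+3\}$ there are exactly $d_m$ walls $\xi_m=\text{const}$, counted with multiplicity. At the starting point, $\xi_m$ is smaller than all these constants.
2. If the relative residual is set to $u^n$ at the start and updated at each wall, then $\Gamma_n$ satisfies the conditions for a polygonal orbit. Its relative residuals advance along the polygon $u^nu^{n+1}\cdots u^J$ and end at $u^J$.

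For $\Gamma_J$ take a segment with velocity $-\log(1+u^J)$, and no walls.

Given $\Gamma_n$ with $n\ge1$, extend it backwards in time. At its starting point, $\xi_n=-\xi_{n+3}$ is above its $d_{n+3}$ walls, and $d_{n+3}<d_n$. By (A) and (B), the forms $\xi_{n+1}$ and $\xi_{n+2}$ do not increase along the backward motion, so their walls are never met. The form $\xi_n$ decreases at a positive rate. It passes its $d_{n+3}$ walls transversally and tends to $-\infty$.

Stop when $\xi_n$ is below these walls and below its minimum on $\Gamma_n$. Place $d_n-d_{n+3}$ new walls at this level of $\xi_n$. The later part of the path does not meet them. Continue backwards for a short time with relative residual $u^{n-1}$. This crossing is transversal by (A), and the resulting path $\Gamma_{n-1}$ has both properties.

*Step 3: the score matrix.* The final family has $d_1+d_2+d_3\le3h_0$ walls, each representing a movable sample. Add fixed samples until class $k$ has $N_k(1+u_k^0)$ samples at the starting point. These counts sum to $N$. By (14) this is possible, with at least one fixed sample in each class. Hence $\Gamma_0$ is a polygonal orbit of a hard data set, and $P^L$ has rank three for large $L$.

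The polygon $u^0\cdots u^J$ passes through $\mathcal C_{-1},\dots,\mathcal C_{3j-2}$ in order, so it sweeps more than $(j-1)\pi$. By (A), each of its edges lies in an open half-plane, within which a swept angle depends only on the endpoints. Lemma 3.3 therefore shows that the relative residuals for $P^L$ also sweep more than $(j-1)\pi$ when $L$ is large. By Lemma 4.4, the orbit makes more than $(j-2)/2$ turns. ∎

Along this orbit the residual shrinks by a factor of at most $5\rho^{-j}$. Letting $N\to\infty$ with fixed priors shows that the base $\rho$ in Theorem 4.3 is optimal as well.

## 5. Examples with more classes

In this section all counts are equal, $N_k=\nu=N/K$.

### 5.1. Linearly many turns with $K=4$

A fourth class can absorb samples one at a time and so steer the other three.

**Theorem 5.1.** $W(\nu,\nu,\nu,\nu)\ge\lfloor(\nu-4)/9\rfloor\ge N/36-2$.

*Proof.* Let $r=\lfloor(\nu-4)/9\rfloor$, which we may assume positive, and let $a=3r+1$. Start with $\hat g=(a,a,a,-3a)$. Transfer single samples to class $4$ from the classes
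$$1,2,3,\quad2,3,1,\quad3,1,2,$$
and perform this sequence $r$ times. After the nine transfers of a round, the velocities of $z(\Gamma)$ are positive multiples of
$$\omega,\,-1,\,0,\qquad \omega^2,\,-\omega,\,0,\qquad 1,\,-\omega^2,\,0 .$$
The six nonzero directions are those of the consecutive sides of a regular hexagon. Choose the starting point and the durations so that each round traces the same regular hexagon centered at $0$.

Throughout, $\hat g_k\ge1$ for $k\le3$, so each $\Gamma_k-\Gamma_4$ strictly decreases. Choose $\Gamma_4(0)$ so negative that these differences remain positive. Realize each transfer by a movable sample between $k$ and $4$, whose threshold is the value of $\Gamma_k-\Gamma_4$ at that moment. Its wall is crossed exactly once.

For each $k\le3$, add $\nu-1$ fixed samples and two movable samples between $k$ and $4$ with threshold $0$. Give class $4$ its $\nu-3a\ge1$ fixed samples. Then $\Gamma$ is a polygonal orbit of this data set.

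It remains to locate the fixed line of $P^L$. Up to additive constants, $F(Lx)/L$ converges uniformly to the convex function
$$\sum_i\max_k(s_{ik}+x_k)-\nu\sum_kx_k .$$
Near $0$ this equals a constant plus $\sum_{k\le3}|x_k-x_4|$. By convexity, $\beta^*/L\to0$ modulo $\mathbf 1$. By Lemma 3.3, the number of turns tends to $r$. ∎

### 5.2. Exponentially many turns with nearly uniform scores

We now arrange the classes in triples, so that each triple multiplies the angle of the previous one by $d$.

**Theorem 5.2.** *Let $n\ge1$ and $d\ge2$ be integers with $3(n+1)\le K$ and $3dn+2\le N$. There are score matrices, with all entries arbitrarily close to $1/K$, having an orbit with more than $d^n/5$ turns. In particular,*
$$W(\nu,\dots,\nu)>\tfrac15\,\nu^{\lfloor K/3\rfloor-1}\qquad(K\ge6,\ \nu\ge2),$$
$$W(1,\dots,1)>\tfrac15\,2^{\lfloor(N-2)/6\rfloor}\qquad(N=K\ge8).$$

*Proof.* Put $y=e^\beta$, and let $s$ be the mean of its $K$ coordinates. Choose disjoint triples of classes numbered $0,\dots,n$, the last being $(1,2,3)$. Let $z_j$ be the form $z$ applied to the $j$-th triple of $y$. Put $\zeta=e^{2\pi\mathrm i/(3d)}$, and take small $\eta,\chi>0$.

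We specify the rows of $P$ through the linear forms $Z_i=\sum_kP_{ik}y_k$. For $1\le j\le n$ take the $3d$ rows
$$s+\eta\operatorname{Re}\big(\zeta^mz_{j-1}+\zeta^{dm}z_j\big),\qquad0\le m<3d.\tag{15}$$
Add the two rows $s\pm\eta\chi\operatorname{Re}z_0$, and let all remaining rows be $s$. The entries are within $2\eta$ of $1/K$. The rows sum to one and the columns sum to $\nu$, so we may take $\beta^*=0$.

Let $\Phi=\sum_i\log Z_i$. Equation (1) reads $\nu/y_k'=\partial\Phi/\partial y_k$. Applying $z$ to the $j$-th triple of the right side gives $3\,\partial\Phi/\partial\bar z_j$.

The modulus of $z$ on a triple is comparable to its largest coordinate difference. Hence, for a smooth function $\varphi$ with $\varphi'(1)\ne0$, we have $z(\varphi(y))=(\varphi'(1)+o(1))\,z(y)$ as the triple tends to $\mathbf 1$. With $\varphi(y)=1/y$ this yields
$$z_j'=-\frac3\nu\,\frac{\partial\Phi}{\partial\bar z_j}\,(1+o(1))\qquad\text{as }y\to\mathbf 1.\tag{16}$$

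Expand the sum of the logarithms of (15) in $v=z_{j-1}$, $w=z_j$ and their conjugates. The monomial $v^a\bar v^bw^{a'}\bar w^{b'}$ survives the sum over $m$ only if
$$a-b+d(a'-b')\equiv0\pmod{3d}.$$
Give $v,\bar v$ weight $1$ and $w,\bar w$ weight $d$. The only surviving monomial of weight at most $2$ that contains $\bar v$ is $v\bar v$. The only ones of weight at most $2d$ that contain $\bar w$ are $w\bar w$ and $v^d\bar w$. At $s=1$, the coefficients of $v\bar v$ and $w\bar w$ are $-3d\eta^2/4$, and that of $v^d\bar w$ is $3d(-1)^d(\eta/2)^{d+1}$. The two additional rows contribute $-\eta^2\chi^2(\operatorname{Re}z_0)^2$ to leading order.

Take initial conditions with $z_j(0)=\epsilon^{d^j}U_j(0)$ and $y\to\mathbf 1$ as $\epsilon\to0$. By (16) and induction on $t$, we have $\epsilon^{-d^j}z_j(t)\to U_j(t)$ for each fixed $t$, where
$$\begin{aligned}U_0(t+1)&=\mu\big(\vartheta\operatorname{Re}U_0(t)+\mathrm i\operatorname{Im}U_0(t)\big),\\ U_j(t+1)&=\mu_jU_j(t)+c\,U_{j-1}(t)^d\qquad(1\le j\le n).\end{aligned}\tag{17}$$
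Here $\mu=9d\eta^2/(4\nu)<1$ and $\vartheta=1+4\chi^2/(3d)$. The constants $\mu_j\in\{\mu,2\mu\}$ and $c\ne0$ do not depend on $\chi$.

Define polynomials by $Q_0(X)=X+\mathrm i$ and
$$\mu^{d^j}Q_j(\vartheta X)-\mu_jQ_j(X)=c\,Q_{j-1}(X)^d,\qquad \deg Q_j\le d^j .$$
Since $\mu^{d^j}<\mu_j$, these equations can be solved coefficient by coefficient for small $\chi$. As $\chi\to0$, each $Q_j$ tends to a nonzero multiple of $(X+\mathrm i)^{d^j}$. The sequences
$$U_j(t)=\mu^{d^jt}\,Q_j(\vartheta^t/10)$$
solve (17), and we use them to choose the values $U_j(0)$.

As $X$ runs from $1/10$ to $10$, the argument of $X+\mathrm i$ changes by $\pi/2-2\arctan(1/10)>2\pi/5$. The points $\vartheta^t/10$ sample this range arbitrarily finely as $\chi\to0$. For a small fixed $\chi$, the polygon $(U_n(t))$ therefore makes more than $d^n/5$ turns on a finite interval. Since $z(\beta)=z_n(1+o(1))$, so does the SUCPA orbit when $\epsilon$ is small.

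The two special cases are $(n,d)=(\lfloor K/3\rfloor-1,\nu)$ and $(n,d)=(\lfloor(N-2)/6\rfloor,2)$. ∎

## 6. Conclusions

The convergence proved in [9] holds for any number of classes, but the one-sided approach is special to two. For three classes, Theorem 4.1 gives its sharp replacement: the number of turns is bounded independently of the scores, with maximum $\log_{64}N+O(1)$. Theorem 5.1 rules out a logarithmic bound for four classes. Theorem 5.2 rules out any bound polynomial in $N$ and $K$, even for nearly uniform matrices.

These are worst-case statements and are compatible with the experiments in [9]. The examples of Sections 4.2.3 and 5.1 use very confident scores, and the turns in Section 5.2 have very small amplitude. For $K\ge4$ we have proved only lower bounds. Whether $W$ is always finite in that range, and how fast it can grow, remains open.
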